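# Minimax Rates for Varying Coefficient Models with Sparse Noisy Data and Collinearity at Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a varying coefficient model for sparse longitudinal data with one error-prone longitudinal predictor and several time-invariant covariates. If the baseline value of the predictor is one of the covariates, or if the predictor is a cumulative exposure, the covariance matrix of the predictors is singular at time zero. We determine the minimax rate of uniform convergence in this situation, under moment and design conditions. Let the coefficient have Hölder smoothness $s$, let the residual standard deviation of the predictor be of order $t^k$, and let the predictor and residual processes have mean square smoothness $k+r$. As $r$ increases, the rate improves from $n^{-s/(2s+4k+1)}$ to $n^{-s/(2s+2k+1)}$, through a regime in which it does not depend on $s$. The improvement requires a second visit, and the final rate cannot be beaten even with a fully observed predictor. If the residual also vanishes like $t^k$, both thresholds fall and an unavoidable logarithmic factor appears. The lower bounds hold for all $r,s>0$. The matching estimators use $k$, $r$ and $s$, and require $r\ge s/2$ when the error variance is unknown.

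**Key words and phrases:** Baseline adjustment, degenerate design, functional data analysis, measurement error, minimax lower bound, sparse design.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) describe how a regression relationship changes over time. For sparse longitudinal data with measurement error, Şentürk and Müller (2010) expressed the coefficient through auto- and cross-covariance functions. Şentürk and Nguyen (2011) extended this approach to models with both longitudinal and time-invariant predictors. Their estimator inverts an estimate of the covariance matrix $\mathcal X_t$ of the predictors at time $t$. Their Theorem 1 gives a uniform rate, at best $n^{-1/4}$ under their bandwidth conditions, and assumes that $\mathcal X_t$ is nonsingular for every $t$.

A natural choice of time-invariant covariate violates this assumption. If the model contains both the current value $X(t)$ and an exactly recorded baseline value $X(0)$, then $\mathcal X_0$ is singular. The same happens when $X(t)$ is an exposure accumulated since entry, so that $X(0)=0$. Near baseline the variation that identifies the coefficient disappears, while the measurement error does not.

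Earlier theory does not appear to cover this case. Li and Hsing (2010) sharpened the uniform rates for covariance smoothers, and Yan and Yao (2026) obtained minimax rates for covariance functions and principal components. Such bounds do not control a ratio whose denominator vanishes. Mostafaiy (2017) used reproducing kernel estimators, but inverted the same matrix. The minimax results of Klopp and Pensky (2015) concern exactly observed covariates. The closest work is on nonparametric regression with a vanishing design density (Hall et al. (1997); Gaïffas (2005)). There a density of order $t^{2k}$ leads to the rate $n^{-s/(2s+2k+1)}$, which is our error-free benchmark. We know of no published minimax rate for an error-prone longitudinal predictor at a singular point.

In this paper we find that rate. The answer differs from degenerate regression in three ways. First, with one visit per subject, measurement error doubles the order of the degeneracy. Second, products of measurements from different visits recover part or all of this loss, but only when the trajectories are smooth enough. Third, the smoothness required depends on whether the residual also vanishes at baseline.

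Section 2 gives the model, the estimators and their uniform rates. Matching lower bounds are in Section 3, and Section 4 applies the results to baseline adjustment. Section 5 discusses their limits. Technical assumptions and all proofs are in the Appendix.

## 2. Estimation under Collinearity at Baseline

### 2.1. Sparse data and model classes

We use the following sparse design.

**(SD)** There are $n$ i.i.d. subjects. Subject $i$ has $N_i$ visits, where $N_i$ has a fixed distribution with $EN^2<\infty$ and $P(N\ge2)>0$. The visit times $T_{ij}$ are i.i.d. with unknown density $f$ on $[0,1]$. We observe these times, covariates $Z_i\in\mathbb R^q$ with $q\geq0$, and
$$W_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad Y_{ij}=Y_i(T_{ij})+\varepsilon'_{ij}.$$
The errors of each type are i.i.d. with mean zero, and $\sigma^2=\operatorname{var}(\varepsilon_{ij})$. The visit counts, times, errors and triples $(X_i,Y_i,Z_i)$ are mutually independent.

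The model is that of Şentürk and Nguyen (2011) with one longitudinal predictor,
$$Y(t)=\beta_0(t)+\beta(t)X(t)+\alpha(t)^{\mathrm T}Z+V(t),\qquad E\{V(t)\mid X(t),Z\}=0. \tag{2.1}$$
It allows $V(t)$ to be correlated with $X(u)$ for $u\ne t$.

Put $\zeta=(1,Z^{\mathrm T})^{\mathrm T}$ and $\Sigma=E\zeta\zeta^{\mathrm T}$. For a random variable $A$, let $\|A\|=(EA^2)^{1/2}$, and let $A^\perp$ be its residual after linear projection on $\zeta$. With $v(t)=\|X^\perp(t)\|^2$, we have $\det\mathcal X_t=v(t)\det\operatorname{Cov}(Z)$ and
$$Y^\perp(t)=\beta(t)X^\perp(t)+V(t),\qquad E\{Y^\perp(t)X^\perp(t)\}=\beta(t)v(t). \tag{2.2}$$

A function from $[0,1]$ to a Hilbert space belongs to $C^\rho(L)$ if its derivatives of orders $0,\dots,\lceil\rho\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $\rho-\lceil\rho\rceil+1$ and constant $L$. For processes we use the norm $\|\cdot\|$.

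Fix an integer $k\ge1$ and $r,s>0$. Let $\mathcal P$ be the class of models satisfying (SD), (2.1), the moment and density Assumptions (C) in the Appendix, and the following two conditions.

**(S)** The coefficient functions are in $C^s(L)$, and $X,V\in C^{k+r}(L)$.

**(D)** $t^k/L\le\|X^\perp(t)\|\le Lt^k$ for $t\in[0,1]$.

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which also $\|V(t)\|\le Lt^k$.

Define a fast rate, a slow rate and a threshold by
$$F_n(\rho)=n^{-\rho/(2\rho+2k+1)},\qquad S_n(\rho)=n^{-\rho/(2\rho+4k+1)},\qquad \theta=\frac{2k+1}{4k+1}.$$
The rates $R_n$ for $\mathcal P$ and $R_n^0$ for $\mathcal P_0$ are defined in the following table.

| Smoothness | $R_n$ | $R_n^0$ |
|---|---|---|
| $r\le\theta s$ | $S_n(s)$ | $S_n(s)$ |
| $\theta s<r\le s$ | $S_n(s)$ | $F_n(r)(\log n)^{(r+2k+1)/(2r+2k+1)}$ |
| $s<r<s/\theta$ | $S_n(r)$ | $F_n(s)$ |
| $r\ge s/\theta$ | $F_n(s)$ | $F_n(s)$ |

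In particular, $R_n=\max\{F_n(s),S_n(s\vee r)\}$.

### 2.2. Same-visit and cross-visit information

An informal calculation explains the table. Change $\beta$ by $\lambda$ on $[0,h]$. The covariance of $Y$ and $W$ at the same visit changes by about $\lambda h^{2k}$, which carries information $n\lambda^2h^{4k+1}$. The covariance of an early $Y$ with a later $W$ changes by about $\lambda h^k$, which carries the much larger information $n\lambda^2h^{2k+1}$.

Under (2.1), however, a change in $V$ can cancel the second effect. The smoothness of $V$ permits this only when $\lambda h^k\lesssim h^{k+r}$. A later visit is therefore an invalid instrument, but its bias is a smooth function of time. The estimator below uses the later visit to find the fine structure of $\beta$, and same-visit products to remove the smooth bias.

### 2.3. Estimation procedure

Take the subjects with at least two visits and form three disjoint groups of $2n'$ subjects, with $n'$ as large as possible. Only visits $j=1,2$ are used; visit labels are not ordered by time. Let $d=\lceil k+(s\vee r)\rceil$. The projection kernels $P_j$ and the kernels $K_j$, which carry out division by $t^k$ at resolution $2^{-j}$, are defined in Appendix A.1.

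1. ***Preliminary estimates.*** From the first group compute the sample mean $\hat\Sigma$ of $\zeta_i\zeta_i^{\mathrm T}$, and
$$\hat\sigma^2=\frac{\sum_iW_{i1}(W_{i1}-W_{i2})P_{j_0}(T_{i1},T_{i2})}{\sum_iP_{j_0}(T_{i1},T_{i2})},\qquad 2^{j_0}\asymp n^{1/(4k+4r+1)}.$$
If $\sigma^2$ is known, set $\hat\sigma^2=\sigma^2$.

2. ***Cross-visit covariances.*** Divide the second group into pairs $(i,i')$ without reference to the data. For a function $\Lambda$ on $[0,1]^2$, put
$$\hat C_Y(\Lambda)=\frac1{n'}\sum_{(i,i')}Y_{i1}\Big\{W_{i2}\Lambda(T_{i1},T_{i2})-\zeta_i^{\mathrm T}\hat\Sigma^{-1}\zeta_{i'}W_{i'2}\Lambda(T_{i1},T_{i'2})\Big\}.$$
Define $\hat C_X(\Lambda)$ in the same way, with $W_{i1}$ in place of $Y_{i1}$.

3. ***Ratio estimator.*** For a finite set $\mathcal J$ of pairs of nonnegative integers, let
$$\Lambda_t(u,u')=\sum_{(j,l)\in\mathcal J}K_j(t,u)K_l(t,u'),\qquad \tilde\beta(t)=\frac{\hat C_Y(\Lambda_t)}{\hat C_X(\Lambda_t)}.$$

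4. ***Same-visit correction.*** Sort the third group by $T_{i1}$ and form disjoint consecutive pairs $(i,i')$. Put
$$Q_i=W_{i1}-\zeta_i^{\mathrm T}\hat\Sigma^{-1}\zeta_{i'}W_{i'1},\qquad A_i=Y_{i1}Q_i,\qquad B_i=W_{i1}Q_i-\hat\sigma^2.$$
Given $\rho$, divide $[0,1]$ into dyadic cells of length $h\asymp n^{-1/(2\rho+4k+1)}$. On each cell $I$, let $\hat\beta-\tilde\beta$ be the polynomial of degree at most $d$ for which
$$\sum_{(i,i'):\,T_{i1}\in I}T_{i1}^{\,m}\{A_i-B_i\hat\beta(T_{i1})\}=0,\qquad m=0,\dots,d.$$

Undefined quantities are set to zero. The steps are combined as follows.

- **(a)** For $\mathcal P$ with $r\le s$, and $\mathcal P_0$ with $r\le\theta s$, set $\tilde\beta=0$ and use Step 4 with $\rho=s$.
- **(b)** For $\mathcal P$ with $r>s$, take $\mathcal J=\{j\le J,\ l\le l_0\}$, where $2^J\asymp n^{1/(2s+2k+1)}$ and $l_0$ is a large constant. Then use Step 4 with $\rho=r$.
- **(c)** For $\mathcal P_0$ with $\theta s<r\le s$, take $\mathcal J=\{j+l\le J\}$, where $2^J\asymp(n\log n)^{1/(2r+2k+1)}$. Set $\hat\beta=\tilde\beta$.
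- **(d)** For $\mathcal P_0$ with $r>s$, take $\mathcal J=\{j+\gamma l\le J\}$, where $1<\gamma<r/s$ and $J$ is as in (b). Set $\hat\beta=\tilde\beta$.

**Remark 1.** The ingredients have precedents. Other visits serve as instruments in Griliches and Hausman (1986). Step 4 combines corrected local least squares (You, Zhou, and Chen (2006)) with the matching of neighbors (Yatchew (1997)). Step 1 uses a projection estimator of a quadratic functional (Laurent (1996)). The sets in (c) and (d) are hyperbolic crosses, which are standard under mixed smoothness (Neumann (2000)). Cai and Yuan (2010) exploited the tensor product smoothness of covariance functions.

### 2.4. Uniform rates

**Theorem 1.** *Suppose that $r\ge s/2$ or that $\sigma^2$ is known. The estimators above satisfy*
$$\sup_{t\in[0,1]}|\hat\beta(t)-\beta(t)|=O_p(R_n)\ \text{ uniformly over }\mathcal P,$$
$$\sup_{t\in[0,1]}|\hat\beta(t)-\beta(t)|=O_p(R_n^0)\ \text{ uniformly over }\mathcal P_0.$$

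Since $\theta>1/2$, the range $r\ge s/2$ includes every transition in the table.

## 3. Lower Bounds

The rates of Theorem 1 cannot be improved, even at the single point $t=0$.

**Theorem 2.** *Let $r,s>0$, and let $L$ exceed a constant depending on $k,r,s,q$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\beta}\sup_{P\in\mathcal P}P\{|\hat\beta(0)-\beta(0)|\ge cR_n\}\ge\frac14,\qquad \inf_{\hat\beta}\sup_{P\in\mathcal P_0}P\{|\hat\beta(0)-\beta(0)|\ge cR_n^0\}\ge\frac14.$$
*The infima are over all estimators. The bounds already hold for Gaussian models with uniform visit times and known error variances.*

The next result gives two benchmarks.

**Theorem 3.** *Let $r,s$ and $L$ be as in Theorem 2.*

*(i) If every trajectory $X_i$ is observed completely and without error, the lower bound of Theorem 2 holds over $\mathcal P_0$, and hence over $\mathcal P$, with rate $F_n(s)$.*

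*(ii) If (SD) is changed so that $N_i\equiv1$, and $\sigma^2$ is known, the minimax uniform rate over either class is $S_n(s)$ for every $r>0$.*

Thus in $\mathcal P$, with $\sigma^2$ known, a second visit improves the rate exactly when $r>s$. Sparsity and measurement error cost nothing in rate once $r\ge s/\theta$. In $\mathcal P_0$ the corresponding conditions are $r>\theta s$ and $r>s$.

**Remark 2.** In the two constructions that give rates slower than $F_n(s)$, the competing models have the same law for $X$ and the same law for $Y$. Only their dependence differs. Knowing the mean functions, auto-covariances and principal components of both processes therefore does not remove the difficulty.

## 4. Application to Baseline Adjustment

Suppose that $Z_1=X(0)$, that $X'(0)$ is not an affine function of $Z$, and that $\mathcal X_t$ is nonsingular for $t>0$. Then (D) holds with $k=1$. Take $s=2$, and let $a=1+r\ge2$ be the mean square smoothness of $X$ and $V$. The minimax rate over $\mathcal P$ is
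$$n^{-2/9}\quad(a\le3),\qquad n^{-(a-1)/(2a+3)}\quad(3<a<13/3),\qquad n^{-2/7}\quad(a\ge13/3).$$
Consequently, the rate $n^{-1/4}$ of Şentürk and Nguyen (2011) can be attained over this class if and only if $a\ge7/2$.

If $Y(0)$ is also one of the covariates, then $V(0)=0$ and the model belongs to $\mathcal P_0$. The rate becomes
$$n^{-2/9}\quad(a\le11/5),\qquad n^{-\frac{a-1}{2a+1}}(\log n)^{\frac{a+2}{2a+1}}\quad(11/5<a\le3),\qquad n^{-2/7}\quad(a>3).$$
Adjusting for the baseline response changes the meaning of $\beta$. For $11/5<a<13/3$, it also gives a coefficient that can be estimated faster by a power of $n$. The proof of Theorem 2 shows that the lower bounds hold within these baseline-adjusted submodels.

## 5. Discussion

Şentürk and Nguyen (2011) argued that products of measurements from different visits contain information that local smoothing ignores. At a singular point this information can change the minimax exponent, even when the error variance is known.

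Our results concern one longitudinal predictor and an exact singularity at a known time. A baseline value recorded with error of fixed variance does not produce such a singularity. The estimators are tuned with the parameters of the class, and we have not studied adaptation or finite sample performance. When $\sigma^2$ is unknown and $r<s/2$, we prove the lower bound but no matching upper bound.

## Appendix

### A.1. Details on the estimation procedure

Let $P_j$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree at most $d$ on the dyadic cells of length $2^{-j}$. Cells are closed on the left, and the last also contains $1$. The kernel $P_j(u,u')$ is $O(2^j)$ and vanishes unless $u$ and $u'$ share a cell. Hence $P_j$ is bounded in the supremum norm on each cell, also for Hilbert space valued functions.

Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. The range of $\Delta_j$ has an orthonormal basis $\psi_{j1},\psi_{j2},\dots$, numbered from left to right, with $d+1$ functions on each cell of level $(j-1)\vee0$. For $j\ge1$ these are translates and dilates of fixed piecewise polynomials (Alpert (1993)).

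For a function $g$ that is smooth near zero, define
$$\mathcal Dg(t)=t^{-k}\Big\{g(t)-\sum_{i<k}g^{(i)}(0)t^i/i!\Big\},$$
extended to $t=0$ by continuity. Set
$$b_{jm}=\mathcal D\psi_{jm},\qquad K_j(t,u)=\sum_mb_{jm}(t)\psi_{jm}(u).$$
Thus $K_j$ is the kernel of $\nabla_j=\mathcal D\Delta_j$.

At any $t$, at most $2(d+1)$ of the $b_{jm}(t)$ are nonzero, namely those belonging to the first cell or to the cell containing $t$. These have $m\lesssim1+2^jt$. By scaling, and because $k\geq1$,
$$|b_{jm}(t)|\lesssim\frac{2^{j(k+1/2)}}{1+2^jt},\qquad |b_{jm}(t)-b_{jm}(0)|\lesssim2^{j(k+1/2)}\,2^jt\quad\text{if }2^jt<1. \tag{A.1}$$

### A.2. Assumptions and proofs

All processes are jointly measurable. Assumptions (C) are as follows.

**(C1)** The eighth moments of $X(t)$, $Y(t)$, the components of $Z$ and the measurement errors are at most $L$. The smallest eigenvalue of $\Sigma$ is at least $1/L$.

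**(C2)** The visit density satisfies $f\in C^{k+r}(L)$ and $f\ge1/L$.

Constants and $O_p$ terms below are uniform over the class. For the upper bounds we condition on the visit counts, and note that $n'\asymp n$ with probability tending to one. By (C1), $\hat\Sigma^{-1}-\Sigma^{-1}=O_p(n^{-1/2})$.

**Lemma 1.** *Let $G(t)=\pi(t)+t^kg(t)$ take values in a Hilbert space, where $\pi$ is a polynomial of degree less than $k$, and $g$ has bounded $C^\rho$ norm for some $0<\rho\le s\vee r$. Then*
$$\sup_t\|\mathcal DP_jG(t)-g(t)\|\lesssim2^{-j\rho}.$$
*In particular, $\sup_t\|\nabla_jG(t)\|\lesssim2^{-j\rho}$ and $\sum_j\nabla_jG=g$.*

**Proof.** Consider a cell $I$ of level $j$ with right endpoint $t_I$. Let $g_I$ be the Taylor polynomial of $g$ at the left endpoint, and put $R=t^k(g-g_I)$ on $I$. Then $P_jG=\pi+t^kg_I+P_jR$ on $I$, and both $R$ and $P_jR$ are $O(t_I^k2^{-j\rho})$ there.

On the first cell write $P_jR=\sum_{i\le d}c_it^i$. Equivalence of norms on polynomials gives $\|c_i\|\lesssim2^{-j(k+\rho-i)}$. For $t$ in that cell,
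$$\mathcal DP_jG-g=g_I-g+\sum_{i\ge k}c_it^{i-k}.$$
On every other cell, $t\ge2^{-j}$, $t_I\le2t$, and
$$\mathcal DP_jG-g=t^{-k}(P_jR-R)-\sum_{i<k}c_it^{i-k}.$$
Both expressions are $O(2^{-j\rho})$. ∎

The target of $\hat C_Y(\Lambda)$ is
$$C_Y(\Lambda)=\iint\Lambda(u,u')f(u)f(u')E\{Y^\perp(u)X^\perp(u')\}\,du\,du'.$$
Define $C_X$ with $X^\perp(u)$ in place of $Y^\perp(u)$. Write $e(\Lambda)$ for either $\hat C_Y(\Lambda)-C_Y(\Lambda)$ or $\hat C_X(\Lambda)-C_X(\Lambda)$, and put
$$E_{jl}(t)=e\{K_j(t,\cdot)\otimes K_l(t,\cdot)\},\qquad w_\ell=2^{\ell(k+1/2)}.$$

**Lemma 2.** *Condition on the first group, and suppose that $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le Cn^{-1/2}$. If $2^{j+l}\le n^{1/2}$ and $2^\ell\le n^{1/2}$, then*
$$E\sup_t|E_{jl}(t)|\lesssim\frac{w_{j+l}}{\sqrt n},\qquad E\sup_t\Big|\sum_{j+l=\ell}E_{jl}(t)\Big|\lesssim w_\ell\sqrt{\frac{\ell+1}n}. \tag{A.2}$$

**Proof.** Let $\Lambda$ lie in the span of the $\psi_{jm}\otimes\psi_{lm'}$ with $2^{j+l}\le n^{1/2}$. The Cauchy–Schwarz inequality gives $\|\Lambda\|_\infty^2\lesssim n^{1/2}(\log n)\|\Lambda\|_2^2$.

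The statistic in Step 2 is an average of i.i.d. terms, and it would be unbiased if $\hat\Sigma=\Sigma$. Its bias is therefore $O(n^{-1/2}\|\Lambda\|_2)$. By (C1), the factors multiplying $\Lambda$ have bounded fourth moments given the times. Expanding the fourth moment of the centered average yields
$$E\,e(\Lambda)^4\lesssim n^{-2}\|\Lambda\|_2^4+n^{-3}\|\Lambda\|_\infty^2\|\Lambda\|_2^2\lesssim n^{-2}\|\Lambda\|_2^4. \tag{A.3}$$

Let $M_{jl}=\max_{m,m'}(mm')^{-1/2}|e(\psi_{jm}\otimes\psi_{lm'})|$. Since $\sum(mm')^{-2}<\infty$, (A.3) gives $EM_{jl}^4\lesssim n^{-2}$. By (A.1) and the bound on the indices of nonzero terms,
$$|E_{jl}(t)|\lesssim w_{j+l}M_{jl}\{(1+2^jt)(1+2^lt)\}^{-1/2}.$$
This proves the first claim.

Now let $j+l=\ell$ and $i=j\vee l$. The last display and the second part of (A.1) give
$$\big|E_{jl}(t)-E_{jl}(0)1\{2^it<1\}\big|\lesssim w_\ell M_{jl}\min\{2^it,(2^it)^{-1/2}\}.$$
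Each $i$ occurs at most twice, so the minima have a bounded sum, uniformly in $t$. These remainders therefore contribute at most a constant times $w_\ell\max_{j+l=\ell}M_{jl}$. Its expectation is $O\{w_\ell(\ell+1)^{1/4}n^{-1/2}\}$.

What remains is a partial sum of the $\ell+1$ variables $E_{jl}(0)$, ordered by $j\vee l$. Their kernels are orthogonal and have norms $O(w_\ell)$. By (A.3), a sum over a block of at most $2^p$ terms has fourth moment $O(2^{2p}w_\ell^4n^{-2})$. Every partial sum is a sum of dyadic blocks, with at most one block of each length. The expected maximum of the absolute partial sums is thus at most a constant times
$$\frac{w_\ell}{\sqrt n}\sum_{2^p\le\ell+1}\Big(\frac{\ell+1}{2^p}\,2^{2p}\Big)^{1/4}\lesssim w_\ell\sqrt{\frac{\ell+1}n}.\qquad∎$$

**Lemma 3.** *Suppose that $\rho\le2r$ or that $\sigma^2$ is known. Let $\tilde\beta$ depend only on the first two groups, with $\|\tilde\beta\|_\infty=O_p(1)$. Suppose that $\beta-\tilde\beta$ is within uniform distance $O_p(\delta_n)$, where $\delta_n\to0$, of a piecewise polynomial of degree at most $d$ on the cells of Step 4. Then*
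$$\|\hat\beta-\beta\|_\infty=O_p\{\delta_n+S_n(\rho)\}.$$

**Proof.** We first bound the error of $\hat\sigma^2$. Put $a=k+r$, $\mu_2(t)=EX(t)^2$ and $P=P_{j_0}$. The functions $f$, $f\mu_2$ and $fX$ have bounded $C^a$ norms. A summand in the denominator of $\hat\sigma^2$ has mean $\langle f,Pf\rangle\ge1$. The mean of a summand in the numerator differs from $\sigma^2\langle f,Pf\rangle$ by
$$\langle f\mu_2,Pf\rangle-E\langle fX,P(fX)\rangle=E\|(1-P)(fX)\|_2^2-\langle(1-P)(f\mu_2),(1-P)f\rangle=O(2^{-2aj_0}).$$
Both summands have variance $O(2^{j_0})$. Hence $\hat\sigma^2-\sigma^2=O_p(n^{-2a/(4a+1)})$. This is $O_p(h^{\rho+2k})$ when $\rho\le2r$, since then $\rho+2k\le2a$.

Condition on the first two groups and on the times $T_{i1}$ in the third. The vectors $(A_i,B_i)$ from different pairs are then independent, with variances uniformly $O_p(1)$. The largest gap between consecutive times is $O_p(\log n/n)$, and $E\{\zeta X(t)\}$ is Lipschitz in $t$. Also $n^{-1/2}\lesssim h^{\rho+2k}$. By (2.2), the conditional means satisfy, uniformly in $i$,
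$$EA_i=\beta(T_{i1})v(T_{i1})+O_p(h^{\rho+2k}),\qquad EB_i=v(T_{i1})+O_p(h^{\rho+2k}). \tag{A.4}$$

For a cell $I$ with right endpoint $t_I$, let $p_i$ have components $\{(t_I-T_{i1})/h\}^m$, $m=0,\dots,d$. Let $\beta^*$ be $\tilde\beta$ plus the approximating piecewise polynomial, and put
$$\Gamma_I=\frac1{n'h}\sum_{T_{i1}\in I}p_ip_i^{\mathrm T}B_i,\qquad g_I=\frac1{n'h}\sum_{T_{i1}\in I}p_i\{A_i-B_i\beta^*(T_{i1})\}.$$
On $I$, the polynomial $\hat\beta-\beta^*$ has coefficient vector $\Gamma_I^{-1}g_I$.

The times in these sums are alternate order statistics. Their empirical distribution function is therefore within $O_p(n^{-1/2})=o_p(h)$ of the true one. By (D) and (C2), with probability tending to one, every cell contains $O(nh)$ of them, and every matrix $(n'h)^{-1}\sum p_ip_i^{\mathrm T}v(T_{i1})$ has smallest eigenvalue at least $ct_I^{2k}$.

Let $\xi_I$ be the norm of the deviation of $(\Gamma_I,g_I)$ from its conditional mean. Its conditional second moment is $O_p\{(nh)^{-1}\}=O_p(h^{2\rho+4k})$, uniformly in $I$. Since $\sum_It_I^{-4k}\lesssim h^{-4k}$, we get $\max_I\xi_I/t_I^{2k}=O_p(h^\rho)$. Together with (A.4) and $t_I\ge h$, this gives
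$$\max_It_I^{2k}\|\Gamma_I^{-1}\|=O_p(1),\qquad \max_It_I^{-2k}|g_I|=O_p(\delta_n+h^\rho).$$
The lemma follows because $h^\rho\asymp S_n(\rho)$. ∎

**Proof of Theorem 1.** Case (a) is Lemma 3 with $\tilde\beta=0$, $\rho=s$ and $\delta_n=h^s$.

For the other cases, Taylor's formula
$$\mathcal Dg(t)=\frac1{(k-1)!}\int_0^1(1-u)^{k-1}g^{(k)}(tu)\,du$$
shows that $\mathcal D$ maps $C^{k+r}$ boundedly into $C^r$. Thus $U=\mathcal D(fX^\perp)$ and $\tilde V=\mathcal D(fV)$ have bounded $C^r$ norms. Condition (D) gives $fX^\perp=t^kU$ and $\|U(t)\|\ge L^{-2}$. By (2.2), $fY^\perp$ is a polynomial of degree less than $k$ plus $t^k(\beta U+\tilde V)$. Moreover,
$$C_Y(\Lambda_t)=\sum_{(j,l)\in\mathcal J}E\{\nabla_j(fY^\perp)(t)\,\nabla_l(fX^\perp)(t)\}. \tag{A.5}$$
By Lemma 1, the $(j,l)$ term is $O(2^{-j(s\wedge r)-lr})$, and the sum over all $(j,l)$ equals $E\{(\beta U+\tilde V)U\}(t)$. The terms of $C_X(\Lambda_t)$ obey the same bound, and their full sum is $EU(t)^2$. All index sets used satisfy the size restriction of Lemma 2 for large $n$.

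In $\mathcal P_0$ we have $fV=t^k\tilde V$. Hence $E\{\tilde V(t)U(t)\}=0$ for $t>0$, and by continuity for $t=0$. The ratio of the two full sums is therefore $\beta(t)$, and its denominator is bounded away from zero. In cases (c) and (d) it suffices to bound the uniform errors of the numerator and denominator.

*Case (c).* The omitted terms sum to $O(J2^{-Jr})$. By the second part of (A.2), the stochastic error is $O_p\{w_J(J/n)^{1/2}\}$. Both are of order
$$(\log n)(n\log n)^{-r/(2r+2k+1)}=R_n^0.$$

*Case (d).* The omitted terms sum to at most a constant times
$$2^{-Js}\sum_{l\ge0}2^{-l(r-\gamma s)}\lesssim2^{-Js}.$$
Since $\gamma>1$, we have $\sum_{\mathcal J}w_{j+l}\lesssim w_J$. The first part of (A.2) bounds the stochastic error by $O_p(w_Jn^{-1/2})$. Both errors are of order $F_n(s)$.

*Case (b).* Put $\bar U=\mathcal DP_{l_0}(fX^\perp)$. By Lemma 1, we can choose $l_0$, depending only on the class, so that $E\{U(t)\bar U(t)\}\ge L^{-4}/2$ for all $t$. Equation (A.5) and Lemmas 1 and 2 give
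$$\|\tilde\beta-\beta-\chi\|_\infty=O_p\{F_n(s)\},\qquad \chi(t)=\frac{E\{\tilde V(t)\bar U(t)\}}{E\{U(t)\bar U(t)\}}.$$
The process $\bar U$ is a polynomial on the first cell of level $l_0$, and a polynomial divided by $t^k$ on each other cell. Hence $\chi$ has bounded $C^r$ norm on each of these cells. For large $n$, the cells of Step 4 refine them. Lemma 3 then applies with $\rho=r$ and $\delta_n=F_n(s)+h^r$, and gives the rate $F_n(s)+S_n(r)\asymp R_n$. ∎

**Proof of Theorem 2.** We use the two-point method (Tsybakov (2009), Chapter 2). Suppose that the data distributions of two models have Kullback–Leibler divergence $\mathrm{KL}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the models, any estimator then errs by at least half the difference in $\beta(0)$, with probability at least $1/4$.

Take uniform visit times. Let the errors, the components of $Z$, and variables $\xi,\eta_j,\eta_j'$ be independent standard normal. Fix an infinitely differentiable $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Let $\kappa\in(0,1)$ be a small constant.

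*Step 1: a smoothness criterion.* Say that a family of Hilbert space valued functions has *type $\rho$* if
$$\|g^{(m)}(t)\|\le C_m(1+t^{\rho-m}),\qquad m\ge0,\quad 0<t\le1,$$
with constants independent of $n$. Integrating the bound for $m=\lceil\rho\rceil$ shows that the $C^\rho$ norms are bounded.

By the Leibniz and chain rules, type $\rho$ is preserved by products and inner products. It is also preserved by $g\mapsto(1-g)^{1/2}$ when $0\le g\le1/2$. Multiplication by $t^k$ gives type $k+\rho$.

Two families have type $\rho$. The first is $h^\rho\phi(t/h)$, for $h\le1$ and a fixed smooth $\phi$ vanishing on $[1,\infty)$. The second is $\sum_jc_j\varphi(t/h_j)$, where the $h_j\le1$ form a geometric sequence with ratio $2$ or $1/2$, and $\|c_j\|\le h_j^\rho$. For the second family, note that $\sum h_j^\rho\lesssim1$, and that only terms with $t\le h_j\le2t$ contribute to a derivative.

*Step 2: a pair of models.* Given finitely many functions $u_j$ and $y_j$ with $\sum u_j^2\le1/2$, put
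$$U=\Big(1-\sum_ju_j^2\Big)^{1/2}\xi+\sum_ju_j\eta_j,\qquad X(t)=t^kU(t).$$
Then $v(t)=t^{2k}$, so (D) holds. Let $Y=\sum y_j\eta_j'$ in the first model and $Y=\sum y_j\eta_j$ in the second. By joint normality, both satisfy (2.1) with $\beta_0=0$ and $\alpha=0$. In the first model $\beta=0$ and $V=Y$. In the second,
$$\beta(t)=t^{-k}\sum_jy_j(t)u_j(t),\qquad V=Y-t^k\beta U. \tag{A.6}$$
The two models differ only in $\operatorname{Cov}\{Y(t),X(u)\}$, which is zero in the first and
$$H(t,u)=u^k\sum_jy_j(t)u_j(u)$$
in the second.

Given the times, a subject's measurements are centered Gaussian, with covariance matrices $\Omega_0$ and $\Omega_1$ that dominate the identity. Their divergence is at most the symmetrized divergence,
$$\tfrac12\operatorname{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le\tfrac12\|\Omega_1-\Omega_0\|_F^2.$$
Averaging over the design gives
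$$\mathrm{KL}\le nEN^2\Big\{\int H(t,t)^2dt+\iint H(t,u)^2dt\,du\Big\}. \tag{A.7}$$

*Step 3: the bound $S_n(s\vee r)$ in $\mathcal P$.* Put $\rho=s\vee r$, $h=n^{-1/(2\rho+4k+1)}$ and $\lambda=\kappa^2h^\rho$. Use one component,
$$u_1(t)=\kappa h^r(t/h)^k\varphi(t/h),\qquad y_1(t)\equiv\kappa h^{k+\rho-r}\le\kappa.$$
Then (A.6) gives $\beta(t)=\lambda\varphi(t/h)$, which has both type $s$ and type $r$. The process $U$ has type $r$. By Step 1, $X$ and $V$ have type $k+r$, so both models belong to $\mathcal P$ when $L$ is large enough.

Here $H(t,u)=\lambda u^{2k}\varphi(u/h)$. Hence (A.7) gives $\mathrm{KL}\lesssim n\lambda^2h^{4k+1}=\kappa^4$, while the values of $\beta(0)$ differ by $\kappa^2S_n(s\vee r)$.

*Step 4: the bounds in $\mathcal P_0$ for $r\le s$.* Take scales $h_j=2^{j-1}h_1$ and $\delta_j=\omega/h_j$, $j=1,\dots,J$, and an amplitude $\lambda$, such that
$$2h_j\le\delta_j\le1,\qquad \lambda\le\kappa^2\min(\omega^r,h_1^s). \tag{A.8}$$
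Define
$$u_j(t)=\kappa h_j^r\varphi(t/h_j),\qquad y_j(t)=\frac{\lambda}{\kappa h_j^r}\,t^k\varphi(t/\delta_j).$$
For small $\kappa$ we have $\sum u_j^2\le1/2$. Since $\varphi(t/\delta_j)=1$ on the support of $u_j$,
$$\beta(t)=\lambda\sum_j\varphi(t/h_j),\qquad H(t,u)=\lambda t^ku^k\sum_j\varphi(t/\delta_j)\varphi(u/h_j).$$

By (A.8), $\lambda\le h_j^{s\vee r}$ and $\lambda/(\kappa h_j^r)\le\delta_j^r$. Thus $\beta$ has type $s\vee r$, while $U$ and $Y/t^k$ have type $r$. In both models $V$ is $t^k$ times a process of type $r$, so both belong to $\mathcal P_0$.

The triangle inequality gives $\int H(t,t)^2dt\lesssim\lambda^2h_J^{4k+1}$. Expanding the square gives
$$\iint H^2\le\lambda^2\sum_{i,j}\{(\delta_i\wedge\delta_j)(h_i\wedge h_j)\}^{2k+1}=\lambda^2\sum_{i,j}(\omega2^{-|i-j|})^{2k+1}\lesssim\lambda^2J\omega^{2k+1}.$$
Therefore
$$\beta(0)=J\lambda,\qquad \mathrm{KL}\lesssim n\lambda^2\big(h_J^{4k+1}+J\omega^{2k+1}\big). \tag{A.9}$$

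If $r\le\theta s$, take
$$J=1,\qquad h_1=n^{-1/(2s+4k+1)},\qquad \omega=h_1^{1/\theta},\qquad \lambda=\kappa^2h_1^s.$$
Then $\delta_1=h_1^{2k/(2k+1)}$ and $\omega^r\ge h_1^s$, so (A.8) holds for large $n$. By (A.9), $\mathrm{KL}\lesssim\kappa^4$ and $\beta(0)=\kappa^2S_n(s)$.

If $\theta s<r\le s$, take
$$\omega=(n\log n)^{-1/(2r+2k+1)},\qquad h_1=\omega^{r/s},\qquad \lambda=\kappa^2\omega^r,$$
and let $J$ be the largest integer with $h_J\le\omega^\theta$. Since $r/s>\theta$, we have $J\asymp\log n$. Since $r\le s$ and $\theta>1/2$, (A.8) holds for large $n$. Now (A.9) gives
$$\mathrm{KL}\lesssim\kappa^4nJ\omega^{2r+2k+1}\lesssim\kappa^4,\qquad \beta(0)\asymp\kappa^2\omega^r\log n=\kappa^2R_n^0.$$

*Step 5: the bound $F_n(s)$ in both classes.* Let $X(t)=t^k\xi$ and $Y=\beta X$, where either $\beta=0$ or $\beta(t)=\kappa h^s\varphi(t/h)$, with $h=n^{-1/(2s+2k+1)}$. Here $V=0$, so both models are in $\mathcal P_0$. Even if every $\xi_i$ is revealed,
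$$\mathrm{KL}=\tfrac12\,nEN\int\beta(t)^2t^{2k}dt\lesssim\kappa^2.$$
The values of $\beta(0)$ differ by $\kappa F_n(s)$.

Choose $\kappa$ so that all these divergences are at most $1/2$. Steps 3 and 5 give the bound for $\mathcal P$, and Steps 4 and 5 give the bound for $\mathcal P_0$.

Finally, when $q\geq1$, adding $Z_1$ to $X$ in any of these pairs changes neither $\beta$ nor the divergence. It gives $X(0)=Z_1$ and $\alpha_1=-\beta$. When $q\geq2$, adding $Z_2$ to $Y$ in Steps 4 and 5 likewise gives $Y(0)=Z_2$. This proves the statement about submodels in Section 4. ∎

**Proof of Theorem 3.** Part (i) is Step 5 above, since $\xi_i$ determines $X_i$.

For the lower bound in (ii), use the models of Step 5 with $h=n^{-1/(2s+4k+1)}$, without revealing $\xi_i$. At a single visit at time $t$, the entries of the two covariance matrices differ by $\beta(t)t^{2k}$, by $\beta(t)^2t^{2k}$, or not at all. The Frobenius norm bound of Step 2 gives $\mathrm{KL}\lesssim n\kappa^2h^{2s+4k+1}=\kappa^2$, while the separation is $\kappa S_n(s)$.

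When $\sigma^2$ is known, estimator (a) uses only one visit per subject. Form the groups from all subjects. Lemma 3 then gives the matching upper bound for every $r>0$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1-27.

Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. *J. Econometrics* **31**, 93-118.

Hall, P., Marron, J. S., Neumann, M. H. and Titterington, D. M. (1997). Curve estimation when the design density is low. *Ann. Statist.* **25**, 756-770.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

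Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24**, 659-681.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* **38**, 3321-3351.

Mostafaiy, B. (2017). On estimation in varying coefficient models for sparse and irregularly sampled functional data. arXiv:1711.09548.

Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* **10**, 399-431.

Şentürk, D. and Müller, H. G. (2010). Functional varying coefficient models for longitudinal data. *J. Amer. Statist. Assoc.* **105**, 1256-1264.

Şentürk, D. and Nguyen, D. V. (2011). Varying coefficient models for sparse noise-contaminated longitudinal data. *Statist. Sinica* **21**, 1831-1856.

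Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* **57**, 135-143.

You, J., Zhou, Y. and Chen, G. (2006). Corrected local polynomial estimation in varying-coefficient models with measurement errors. *Canad. J. Statist.* **34**, 391-410.
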